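# Implicit quasivariational inequalities with separately closed data and the quantitative Schur property

Claude

*Autonomous unpublished manuscript*

We ask whether the joint closedness assumption in the infinite-dimensional existence theorem of Kien, Wong and Yao can be replaced by closedness in each variable separately. We consider domains $K=\{y:|y|_B+q(y)\le1\}$, where $|\cdot|_B$ is the gauge of a symmetric compact convex set $B$ and $q$ is a continuous strictly convex function with minimum $q(0)=0$. The data are concave and upper semicontinuous in the last variable. We prove that all such problems have nonempty compact solution sets if and only if the Banach space whose dual ball is $B$ has the 1-Schur property. More generally, if the assumptions are imposed on an enlargement of $K$ by a factor $\lambda$, this conclusion holds exactly when $\lambda$ is at least the Schur constant of that space. Below this threshold, solutions may fail to exist if $B$ is a Cartesian square or if the constant exceeds $2\lambda+1$.

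**Keywords:** Implicit quasivariational inequality, separate closedness, lower semicontinuity, compact convex set, quantitative Schur property.

**Mathematics Subject Classification 2020:** 49J40, 49J53, 47J20, 46B20.

## 1 INTRODUCTION

Let $K\subset T$ be nonempty compact convex sets in a real normed space $X$, and let $C$ be a subset of a Hausdorff topological vector space. Given $\Gamma:K\to2^K$, $\Phi:K\to2^C$ and $\psi:K\times C\times T\to\mathbb R$, the problem $IQVI(K,\Gamma,\Phi,\psi)$ asks for a pair $(\hat x,\hat z)$ with

$$\hat x\in\Gamma(\hat x),\quad \hat z\in\Phi(\hat x),\quad \psi(\hat x,\hat z,y)\le0\quad\forall y\in\Gamma(\hat x).\tag{1}$$

By its *solution set* we mean the set of all such points $\hat x$. Put

$$M=\{x\in K:x\in\Gamma(x)\},\qquad f(x,y)=\inf_{z\in\Phi(x)}\psi(x,z,y).$$

We call the problem *$T$-admissible* if the following conditions hold:

(i) $\Gamma$ is lower semicontinuous with nonempty closed convex values, and $M$ is closed;

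(ii) $\Phi(x)$ is nonempty, compact and convex for $x\in M$;

(iii) $\{x\in M:f(x,y)\le0\}$ is closed for every $y\in T$;

(iv) $\{y\in T:f(x,y)\le0\}$ is closed for every $x\in M$;

(v) $\psi(x,z,x)=0$ for $x\in M$, $z\in\Phi(x)$;

(vi) $\psi(x,z,\cdot)$ is concave and upper semicontinuous on $T$ for $x\in M$, $z\in\Phi(x)$;

(vii) $\psi(x,\cdot,y)$ is convex and lower semicontinuous on $\Phi(x)$ for $x\in M$, $y\in\Gamma(x)$.

Problem (1) goes back to Cubiotti and Yao [5]. For $T=K$, conditions (i)–(vii) are essentially those of the finite-dimensional Theorem 3.1 of Kien, Wong and Yao [11]. There are two differences: we take the values of $\Gamma$ closed, and in place of (vi) they require only concavity on $\Gamma(x)$. Condition (vi) is automatic for $\psi(x,z,y)=\langle z,x-y\rangle$ with $z\in X^*$.

In infinite dimensions, Theorem 3.3 of [11] replaces (iii) and (iv) by the closedness of $\{(x,y):f(x,y)\le0\}$. Its authors regard this as part of the cost of removing the Hausdorff lower semicontinuity and the condition $\operatorname{int}_{\operatorname{aff}K}\Gamma(x)\ne\emptyset$ used in [6]. The latter condition never holds when $K$ is compact and infinite-dimensional. Approximate solutions in Banach spaces are obtained in [2] from semicontinuity in $x$ for fixed $y$.

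The closest earlier work is that of Castellani, Giuli and Pappalardo [3] in $\mathbb R^m$. They show that separate closedness suffices if it holds on a neighborhood of $K$ in its affine hull, or on $K$ itself if $K$ is a polytope. Their Example 3.3 shows that the underlying open graph argument can fail on a disc. The same argument appears in the proof of [11, Theorem 3.1], and we do not use that theorem.

This leads to two questions. Is there an infinite-dimensional compact domain on which separate closedness, with $T=K$, is enough? If it is not enough on a given domain, how large must $T$ be?

We show that both answers are governed by the Schur constant of Kalenda and Spurný [9], which measures how well weak oscillation controls norm oscillation in a Banach space. For the domains described in the abstract, this constant is exactly the least enlargement factor that guarantees nonempty compact solution sets. In particular, no enlargement is needed on a strictly convex rounding of the Hilbert cube or of a Hölder ball. On the Hilbert cube itself, solutions may fail to exist. The ordinary Schur property does not suffice for any finite enlargement.

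Section 2 introduces the Schur constant and proves the auxiliary results. Section 3 contains the existence theorem, its converse and examples.

## 2 PRELIMINARIES

We use Schauder's fixed point theorem and the following two results.

*Michael's theorem* [12]. A lower semicontinuous multifunction from a metric space into a Banach space, with nonempty closed convex values, has a continuous selection through each point of its graph. This applies under (i), since the values of $\Gamma$ are compact and hence closed in the completion of $X$.

*The Kneser–Fan theorem* [7]. Let $P$ be compact and convex and let $Q$ be convex. If $g:P\times Q\to\mathbb R$ is convex and lower semicontinuous in the first variable and concave in the second, then $\min_P\sup_Qg=\sup_Q\min_Pg$.

Throughout, $B\ne\{0\}$ is a compact convex subset of $X$ with $B=-B$. Put

$$|y|_B=\inf\{t>0:y\in tB\},\qquad \|\ell\|_B=\max_{y\in B}\langle\ell,y\rangle\qquad(y\in X,\ \ell\in X^*).$$

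Let $E_B$ be the Banach space obtained from $(X^*,\|\cdot\|_B)$ by factoring out the kernel and completing. By the bipolar theorem, $E_B^*=(\operatorname{span}B,|\cdot|_B)$, with unit ball $B$. Every nonzero separable Banach space arises in this way, because its weak\* dual ball embeds linearly and homeomorphically in $\ell_2$.

For a $\|\cdot\|_B$-bounded sequence $(\ell_n)$ in $X^*$, let

$$w_B(\ell_n)=\sup_{y\in B}\limsup_n\langle\ell_n,y\rangle=\sup_{y\in B}\limsup_n|\langle\ell_n,y\rangle|.$$

The *Schur constant* $\sigma(B)\in[1,\infty]$ is the least $c$ such that

$$\limsup_n\|\ell_n\|_B\le c\,w_B(\ell_n)\tag{2}$$

for all such sequences. It is $\infty$ if no finite $c$ exists.

Following [9], a Banach space has the *$c$-Schur property* if $\operatorname{ca}(x_n)\le c\,\delta(x_n)$ for every bounded sequence, where

$$\operatorname{ca}(x_n)=\inf_n\operatorname{diam}\{x_k:k\ge n\},\qquad \delta(x_n)=\sup_{\|x^*\|\le1}\operatorname{ca}(\langle x^*,x_n\rangle).$$

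The space $\ell_1$ has the 1-Schur property [9, Theorem 1.3], as does the dual of every subspace of $c_0$ [10, Theorem 1.1].

**PROPOSITION 2.1**

*(a) $E_B$ has the $c$-Schur property if and only if $\sigma(B)\le c$.*

*(b) $\sigma(B\times B)=\sigma(B)$.*

*(c) If $B'$ is symmetric, compact and convex and $B'\subset B\subset cB'$, then $\sigma(B)\le c\,\sigma(B')$.*

*Proof* (a) For the sequence $\ell_1,-\ell_1,\ell_2,-\ell_2,\dots$ we have $\operatorname{ca}=2\limsup\|\ell_n\|_B$ and $\delta=2w_B(\ell_n)$. Thus the $c$-Schur property gives (2). For the converse it suffices, by density, to consider a bounded sequence $(x_n)$ from $X^*$. Apply (2) to differences $x_{k_j}-x_{l_j}$, with $k_j,l_j\to\infty$, whose norms tend to $\operatorname{ca}(x_n)$.

(b) Sequences $(\ell_n,0)$ give $\sigma(B\times B)\ge\sigma(B)$. Now let $c>\sigma(B)$ and let $(\ell_n,\ell_n')$ be bounded. Pass to a subsequence with $\|\ell_n\|_B\to a$ and $\|\ell'_n\|_B\to a'$, where $a+a'$ is the upper limit of $\|(\ell_n,\ell_n')\|_{B\times B}$. Two further extractions give $y,y'\in B$ with $\lim\langle\ell_n,y\rangle\ge a/c$ and $\lim\langle\ell'_n,y'\rangle\ge a'/c$. Testing with $(y,y')$ yields (2) for $B\times B$.

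(c) This follows from $\|\cdot\|_B\le c\|\cdot\|_{B'}$ and $w_{B'}\le w_B$. $\square$

The next proposition is our substitute for joint closedness. Its hypothesis is local, yet it loses nothing in the constant.

**PROPOSITION 2.2** *Let $r>0$ and $R>\sigma(B)r$. Let $y_n\in rB$ converge in $X$ to $y_0$, let $\rho>0$, and put*

$$D=\{y\in RB:\|y-y_0\|\le\rho\}.$$

*Suppose that $f_n:D\to[-\infty,\infty)$ are concave and upper semicontinuous, and that each $y\in D$ satisfies $f_n(y)>0$ for all large $n$. Then $f_n(y_n)>0$ for all large $n$.*

*Proof* Write $\sigma=\sigma(B)$. Choose $\eta>0$ so that $r'=(1+2\eta)r$ satisfies $\sigma r'<R$, and then $\epsilon>0$ with

$$2\sigma r'\epsilon<R-\sigma r'.\tag{3}$$

If the assertion fails, we may assume that $f_n(y_n)\le0<f_n(y_0)$ for all $n$.

The points $y_n'=y_0+(1+\eta)(y_n-y_0)$ lie in $r'B$ and tend to $y_0$, so we may assume that they lie in $D$. Concavity gives $f_n(y_n')<0$. Separating $y_n'$ from the compact convex set $\{f_n\ge0\}$, which contains $y_0$, we obtain $\ell_n\in X^*$ such that

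$$\langle\ell_n,y_n'-y_0\rangle=1,\qquad \limsup_n\langle\ell_n,y-y_0\rangle\le1\quad\forall y\in D.\tag{4}$$

Since $y_0\in rB$ and $r<R$, the set $D-y_0$ contains a positive multiple of $B$. Hence $(\ell_n)$ is pointwise bounded on the Banach space $(\operatorname{span}B,|\cdot|_B)$. Therefore $\sup_n\|\ell_n\|_B<\infty$.

We next extend the inequality in (4) to $D_0=RB-y_0$. Let $\xi$ be a cluster point of $(\ell_n)$ for pointwise convergence on $\operatorname{span}B$. It is linear, and (4) and scaling give

$$\xi(v)\le\max\{1,\|v\|/\rho\}\quad\forall v\in D_0.$$

So the convex set $\{(v,\xi(v)-1):v\in D_0\}$ misses the open convex cone $\{(v,t)\in X\times\mathbb R:t>\|v\|/\rho\}$. Separating them gives $m\in X^*$ with $\|m\|\le1/\rho$ and $\xi-m\le1$ on $D_0$.

By the Arzelà–Ascoli theorem, the functionals of norm at most $1/\rho$ have a finite $\epsilon$-net $m_1,\dots,m_k$ for uniform convergence on $D_0$. Thus

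$$\text{for every cluster point $\xi$ there is $i$ with }\ \xi-m_i\le1+\epsilon\ \text{ on }D_0.\tag{5}$$

We claim that, for some $i$ and along some subsequence, $h_n=\ell_n-m_i$ satisfies

$$\limsup_n\langle h_n,v\rangle\le1+\epsilon\quad\forall v\in D_0.\tag{6}$$

Otherwise, $k$ successive extractions give $v_1,\dots,v_k\in D_0$ and one subsequence along which $\lim\langle\ell_n-m_i,v_i\rangle>1+\epsilon$ for every $i$. This subsequence has a pointwise cluster point by Tychonoff's theorem, and that cluster point violates (5). The claim follows.

Extract once more so that $\langle h_n,y_0\rangle\to c$, and put $w=w_B(h_n)$. By (6), $Rw\le1+c+\epsilon$. Since $m_i$ is continuous, (4) gives $\langle h_n,y_n'-y_0\rangle\to1$. As $y_n',y_0\in r'B$, inequality (2) yields

$$1+c\le\sigma r'w,\qquad 1\le2\sigma r'w.$$

The first of these gives $(R-\sigma r')w\le\epsilon$. The second then gives $R-\sigma r'\le2\sigma r'\epsilon$, contrary to (3). $\square$

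Our counterexamples will be ordinary quasivariational inequalities. We call a problem *$T$-elementary* if:

- $\Gamma$ is Hausdorff continuous and its values are line segments;
- $\Phi(x)=\{A(x)\}$ for a map $A:K\to X^*$, and $\psi(x,z,y)=\langle z,x-y\rangle$;
- $x\mapsto\langle A(x),x-y\rangle$ is lower semicontinuous on $K$ for every $y\in T$.

Every $T$-elementary problem is $T$-admissible.

**PROPOSITION 2.3** *Let $\alpha,\beta:[0,1]\to K$ be continuous with $\alpha(0)\ne\beta(0)$. Let $s\mapsto h_s\in X^*$ be norm continuous on $(0,1]$, and suppose that*

$$\limsup_{s\to0}\ \max\{\langle h_s,y-\alpha(s)\rangle,\langle h_s,y-\beta(s)\rangle\}\le0\quad\forall y\in T.\tag{7}$$

*Put $\gamma(s)=\langle h_s,\beta(s)-\alpha(s)\rangle$ and let $\gamma_0>0$.*

*(a) If $\gamma\ge\gamma_0$ on $(0,1]$, some $T$-elementary problem on $K$ has no solution.*

*(b) If $\gamma\ge\gamma_0$ along one sequence tending to $0$ and $\gamma=0$ along another, some $T$-elementary problem on $K$ has a nonclosed solution set.*

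*Proof* Let $x_0=(\alpha(0)+\beta(0))/2$ and choose $u\in X^*$ with $\langle u,\beta(0)-\alpha(0)\rangle=2$. Fix $s_0\in(0,1/2)$ such that, for $0\le s\le s_0$,

$$\langle u,\alpha(s)-x_0\rangle<-\tfrac12,\qquad \langle u,\beta(s)-x_0\rangle>\tfrac12,\qquad \langle u,\beta(s)-\alpha(s)\rangle\le3.$$

Define

$$\tau(x)=\min\{s_0,\max\{0,\langle u,x-x_0\rangle\}\},\qquad \Gamma(x)=[\alpha(\tau(x)),\beta(\tau(x))].$$

Then $\Gamma$ is Hausdorff continuous. Put $A(x)=-u$ if $\tau(x)=0$. If $s=\tau(x)>0$, put

$$A(x)=-u+\frac4{\gamma_0}\varphi(x)h_s,\qquad \varphi(x)=\max\Big\{0,\,1-\frac{\|h_s\|\,d(x,\Gamma(x))}{s}\Big\}.$$

The map $A$ is norm continuous on the open set $\{\tau>0\}$. To check lower semicontinuity at a point $x$ with $\tau(x)=0$, it suffices to consider $x_n\to x$ with $s_n=\tau(x_n)>0$ and $\varphi(x_n)>0$. A nearest point $v_n\in\Gamma(x_n)$ to $x_n$ satisfies $|\langle h_{s_n},x_n-v_n\rangle|\le s_n\to0$. Hence (7) gives

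$$\liminf_n\varphi(x_n)\langle h_{s_n},x_n-y\rangle\ge0\quad\forall y\in T.$$

Thus the problem is $T$-elementary.

Let $x\in M$. If $\tau(x)=0$, then $\langle A(x),x-\beta(0)\rangle\ge1$, so $x$ is not a solution. If $s=\tau(x)>0$, then $\varphi(x)=1$ and $x=\alpha(s)+\theta(\beta(s)-\alpha(s))$ with $\theta>0$. In this case

$$\langle A(x),\beta(s)-\alpha(s)\rangle=g(s):=\frac4{\gamma_0}\gamma(s)-\langle u,\beta(s)-\alpha(s)\rangle.$$

In case (a), $g(s)\ge1$. So $\langle A(x),x-\alpha(s)\rangle=\theta g(s)>0$, and there is no solution.

In case (b), the continuous function $g$ takes both signs arbitrarily near $0$. It therefore has zeros $s_n\to0$ in $(0,s_0)$. Let $x_n$ be the point of $[\alpha(s_n),\beta(s_n)]$ with $\langle u,x_n-x_0\rangle=s_n$. Then $x_n\in\Gamma(x_n)$ and $\langle A(x_n),x_n-y\rangle=0$ for all $y\in\Gamma(x_n)$. These solutions converge to $x_0$, which is not a solution. $\square$

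## 3 EXISTENCE RESULTS

Let $q:X\to[0,\infty)$ be continuous and convex with $q(0)=0$. For $1\le\lambda<\infty$ define

$$T_\lambda=\{y\in X:|y|_B\le\lambda(1-q(y))\},\qquad K=K(B,q)=T_1.$$

These sets are compact and convex, $K\subset B\cap T_\lambda$, and $K$ contains a positive multiple of $B$.

For $q=0$ we have $K=B$ and $T_\lambda=\lambda B$, so every symmetric compact convex domain other than $\{0\}$ is included. A function $q$ that is strictly convex on $B$ always exists. For instance, take $\sum_k2^{-k}\langle u_k,y\rangle^2$ with unit functionals $u_k$ separating the points of $B$.

**THEOREM 3.1** *Assume that $\lambda>\sigma(B)$, or that $\lambda=\sigma(B)$ and $q$ is strictly convex on $B$. Then every $T_\lambda$-admissible problem on $K=K(B,q)$ has a nonempty compact solution set.*

*Proof* We follow the selection and fixed point pattern of [4] and [11], with the following lemma in place of an open graph assertion.

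**LEMMA 3.1** *Let $x_n\to x$ in $M$, and let $y_n'\to y'$ and $y_n''\to y''$ in $K$, with $y'\ne y''$. Put $y_n=(y_n'+y_n'')/2$ and $y_0=(y'+y'')/2$. If $f(x,y_0)>0$, then $f(x_n,y_n)>0$ for all large $n$.*

*Proof* Put $r_0=1-(q(y')+q(y''))/2$. The definition of $K$ gives

$$\limsup_n|y_n|_B\le r_0,\qquad r_0\ge\tfrac12(|y'|_B+|y''|_B)>0.$$

Also $r_0\le1-q(y_0)$, and this inequality is strict if $q$ is strictly convex on $B$. Under either assumption of the theorem we can therefore choose $r>r_0$ and $R$ with

$$\sigma(B)r<R<\lambda(1-q(y_0)).$$

By the continuity of $q$ and by (iv), for small $\rho>0$ the set $D=\{y\in RB:\|y-y_0\|\le\rho\}$ lies in $T_\lambda$, and $f(x,\cdot)>0$ on $D$. By (iii), each $y\in D$ satisfies $f(x_n,y)>0$ for large $n$. By (vi), the functions $f(x_n,\cdot)$ are concave and upper semicontinuous. Since $y_n\in rB$ for large $n$, Proposition 2.2 proves the lemma.

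We return to the theorem. By (ii), (vi), (vii) and the Kneser–Fan theorem, the solution set is

$$S=\{x\in M:f(x,y)\le0\ \ \forall y\in\Gamma(x)\}.$$

Let $x\in M\setminus S$ and take $y'\in\Gamma(x)$ with $f(x,y')>0$. By (v) and (vi), $y'\ne x$ and $f(x,(y'+x)/2)>0$. Choose continuous selections $g',g''$ of $\Gamma$ with $g'(x)=y'$ and $g''(x)=x$. Then $g_x=(g'+g'')/2$ is a continuous selection of $\Gamma$. By Lemma 3.1, $x$ has an open neighborhood $U_x$ in $K$ such that

$$f(v,g_x(v))>0\quad\forall v\in U_x\cap M.\tag{8}$$

In particular $M\setminus S$ is open in $M$, so $S$ is compact.

Suppose that $S=\emptyset$. Cover $K$ by $K\setminus M$ and finitely many sets $U_x$. Assign $g_x$ to $U_x$, and any continuous selection of $\Gamma$ to $K\setminus M$. A subordinate partition of unity combines these maps into a continuous selection $g$ of $\Gamma$. By (8) and concavity, $f(v,g(v))>0$ for all $v\in M$.

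Schauder's theorem gives a point $v=g(v)$. It belongs to $M$, so $f(v,v)>0$, which contradicts (v). $\square$

The next example shows that the assumptions of Theorem 3.1 do not imply joint closedness.

**Example 3.1** Let $Q=\{y\in\ell_2:|y_k|\le1/k\ \forall k\}$ be the Hilbert cube. Then $E_Q$ is isometric to $\ell_1$, so $\sigma(Q)=1$. Theorem 3.1 applies with $\lambda=1$ on the infinite-dimensional set

$$K=\Big\{y\in\ell_2:\sup_kk|y_k|+\|y\|^2\le1\Big\}.$$

Let $e_k$ be the unit vectors. For $n\ge2$ put $x^n=(1/n-1/2)e_1$ and $t_n=1-1/n^2$. Take $\Phi$ constant and single-valued, and define

$$\psi(x,z,y)=\begin{cases}\min\{y_1-x_1,\ t_n-ny_n\}&\text{if }x=x^n,\\ y_1-x_1&\text{otherwise.}\end{cases}$$

Every $y\in K$ has $\sup_kk|y_k|<1$, so $t_n-ny_n>0$ for all but finitely many $n$. This gives (iii). Conditions (ii) and (iv)–(vii) are clear. Hence the problem is solvable for every $\Gamma$ satisfying (i).

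However, $y^n=(t_n/n)e_n$ belongs to $K$ and $f(x^n,y^n)\le0$. These pairs converge to $(-e_1/2,0)$, where $f=1/2$. So the joint closedness assumption of [11, Theorem 3.3] fails.

We now show that the threshold in Theorem 3.1 is exact.

**THEOREM 3.2** *Let $1\le\lambda<\sigma(B)$ and $K=K(B,q)$.*

*(a) Some $T_\lambda$-elementary problem on $K$ has a nonclosed solution set.*

*(b) Suppose in addition that $\sigma(B)>2\lambda+1$, or that $B=B_0\times B_0$ in $X=X_0\times X_0$. Then some $T_\lambda$-elementary problem on $K$ has no solution.*

*Proof* The following lemma transfers a failure of (2) from $B$ to $K$. In it, $s$ ranges over $(0,1]$ or over $\{1/n:n\ge1\}$, and limits are taken as $s\to0$.

**LEMMA 3.2** *Let $\rho>0$ and $\kappa>\lambda\rho$. Suppose that $y_s\in B$ tend to $p$ and that $\ell_s\in X^*$ satisfy*

$$\|\ell_s\|_B\le1,\qquad \langle\ell_s,y_s\rangle\ge\kappa,\qquad \limsup\langle\ell_s,y\rangle\le\rho\quad\forall y\in B.$$

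*Then there are $m\in X^*$, $v\in K$ and positive numbers $t',\eta,\gamma_0$ such that*

$$h_s=\ell_s+m,\qquad \beta(s)=t'y_s,\qquad \alpha(s)=(1-\eta)\beta(s)+\eta v$$

*have the following properties. Condition (7) holds with $T=T_\lambda$. The limits of $\alpha(s)$ and $\beta(s)$ are distinct. For small $s$, both points lie in $K$ and $\langle h_s,\beta(s)-\alpha(s)\rangle\ge\gamma_0$.*

*Proof* Choose $t\in(0,1]$ with $t+q(tp)=1$. Let $m$ be a subgradient of the continuous convex function $\lambda\rho q$ at $tp$. For $y\in T_\lambda$,

$$\limsup\langle h_s,y\rangle\le\lambda\rho(1-q(y))+\langle m,y\rangle\le b:=t(\lambda\rho+\langle m,p\rangle).\tag{9}$$

Since $\kappa>\lambda\rho$, we can choose $t'\in(0,t)$ and $\Delta>0$ with $t'(\kappa+\langle m,p\rangle)>b+2\Delta$. Convexity and $q(0)=0$ give $t'+q(t'p)\le t'/t<1$. Thus, for small $s$,

$$\beta(s)\in K,\qquad \langle h_s,\beta(s)\rangle\ge b+2\Delta.$$

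Take $v\in K\setminus\{t'p\}$ and $\eta\in(0,1)$ with $\eta(1+\|m\|_B)\le\Delta$. By (9), $\langle h_s,v\rangle\le b+\Delta$ for small $s$. As $\beta(s),v\in B$, it follows that

$$\eta\Delta\le\langle h_s,\beta(s)-\alpha(s)\rangle\le2\Delta.$$

Hence $\langle h_s,\alpha(s)\rangle\ge b$, and (7) follows from (9). The lemma holds with $\gamma_0=\eta\Delta$.

We return to the theorem. Whenever $1\le\mu<\sigma(B)$, inequality (2) fails for $c=\mu$. After extraction and normalization we obtain $\ell_n\in X^*$, $y_n\in B$ and $\rho>0$ with

$$\|\ell_n\|_B=\langle\ell_n,y_n\rangle=1,\qquad y_n\to p,\qquad w_B(\ell_n)<\rho<1/\mu.\tag{10}$$

(a) Take $\mu=\lambda$ and apply Lemma 3.2 to this sequence with $\kappa=1$. After discarding finitely many terms, we have triples $(h_n,\alpha_n,\beta_n)$ with the properties stated there. On $[1/(n+1),1/n]$, as $s$ decreases, traverse the polygonal path with vertices

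$$(h_n,\alpha_n,\beta_n),\quad(0,\alpha_n,\beta_n),\quad(0,\alpha_{n+1},\beta_{n+1}),\quad(h_{n+1},\alpha_{n+1},\beta_{n+1}).$$

The resulting curves $\alpha,\beta$ extend continuously to $s=0$. Condition (7) is preserved, because the points move only while the functional is zero. Proposition 2.3(b) applies.

(b) It suffices to find $\rho>0$, $\kappa>\lambda\rho$, functionals $L_n$ and a convergent sequence $v_n\in B$ such that

$$\|L_n\|_B\le1,\qquad w_B(L_n)\le\rho,\qquad \langle L_n,v_n\rangle\ge\kappa,\qquad \langle L_{n+1},v_n\rangle\ge\kappa.\tag{11}$$

Indeed, let $(\ell_s,y_s)$ traverse, as $s$ decreases to $0$, the polygonal path

$$(L_1,v_1),\ (L_2,v_1),\ (L_2,v_2),\ (L_3,v_2),\ \dots$$

One entry is constant on each edge, so $\langle\ell_s,y_s\rangle\ge\kappa$ throughout. Lemma 3.2, a rescaling of $s$ and Proposition 2.3(a) then give a problem without solutions.

Suppose that $\sigma(B)>2\lambda+1$, and take $\mu=2\lambda+1$ in (10). For each fixed $y\in B$, including $p$, we have $|\langle\ell_n,y\rangle|<\rho$ for large $n$. Since $y_n\to p$, we can pass inductively to a subsequence with

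$$\langle\ell_n,y_{n+1}\rangle>-\rho,\qquad \langle\ell_{n+1},y_n\rangle>-\rho.$$

Then (11) holds with $L_n=\ell_n$, $v_n=(y_n+y_{n+1})/2$ and $\kappa=(1-\rho)/2>\lambda\rho$.

Finally let $B=B_0\times B_0$. By Proposition 2.1(b), we may use (10) for $B_0$ with $\mu=\lambda$. Put

$$L_n=(\ell_n,0),\quad v_n=(y_n,y_{n+1})\quad(n\text{ odd}),$$

$$L_n=(0,\ell_n),\quad v_n=(y_{n+1},y_n)\quad(n\text{ even}).$$

Then $v_n\to(p,p)$, and (11) holds with $\kappa=1$. $\square$

For $\lambda=1$, where nothing is assumed outside the domain, we obtain the following characterization.

**THEOREM 3.3** *Let $q$ be strictly convex on $B$. The following assertions are equivalent.*

*(a) $E_B$ has the 1-Schur property.*

*(b) Every $K$-admissible problem on $K=K(B,q)$ has a nonempty compact solution set.*

*(c) Every $\widetilde K$-admissible problem on*

$$\widetilde K=\{(y,y'):\max\{|y|_B,|y'|_B\}+q(y)+q(y')\le1\}$$

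*has a solution.*

*(d) For each $\epsilon\in(0,1)$ there is a symmetric compact convex set $K'$, with $(1-\epsilon)B\subset K'\subset B$, on which every $K'$-admissible problem has a nonempty compact solution set.*

*Proof* By Proposition 2.1, assertion (a) means that $\sigma(B)=1$, or equivalently that $\sigma(B\times B)=1$. Its equivalence with (b) and with (c) follows from Theorems 3.1 and 3.2 with $\lambda=1$.

If (a) holds, let $q'$ be a positive multiple of $q(y)+q(-y)$ that is at most $\epsilon$ on $B$. By Theorem 3.1, the set $K'=K(B,q')$ satisfies (d).

If (d) holds, Theorem 3.2(a) applied to $K'=K(K',0)$ gives $\sigma(K')=1$. Proposition 2.1(c) then gives $\sigma(B)\le1/(1-\epsilon)$ for every $\epsilon$, so (a) holds. $\square$

Strict convexity cannot be omitted at the endpoint $\lambda=\sigma(B)$.

**Example 3.2** On the Hilbert cube $Q$ there is a $Q$-elementary problem without solutions, although $\sigma(Q)=1$. To see this, put $\alpha=(-1,\frac12,\frac13,\dots)$ and, for $n\ge2$,

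$$b_n=\Big(1,\frac12,\dots,\frac1{n-1},0,0,\dots\Big),\qquad a_n(y)=n\sum_{2\le k<n}(1-ky_k)-\big(1-(n+1)y_{n+1}\big).$$

Then $a_n(\alpha)=0$ and $a_n(b_n)=a_n(b_{n+1})=-1$. For each $y\in Q$, either $a_n(y)=0$ for all $n$ or $a_n(y)\to\infty$.

Define $h_n\in\ell_2^*$ by $\langle h_n,y-\alpha\rangle=-a_n(y)$. Keep $\alpha(s)=\alpha$ constant, and let $(h_s,\beta(s))$ traverse the polygonal path

$$(h_2,b_3),\ (h_3,b_3),\ (h_3,b_4),\ (h_4,b_4),\ \dots$$

Then $\beta(0)=(1,\frac12,\frac13,\dots)\ne\alpha$, condition (7) holds with $T=Q$, and $\gamma\equiv1$. Proposition 2.3(a) applies.

**Example 3.3** Let $N$ be a compact metric space with at least two points, a base point $o$ and a Borel probability measure $\nu$ of full support. In $X=C(N)$ consider

$$K=\Big\{u:u(o)=0,\ \operatorname{Lip}(u)+\int_Nu^2\,d\nu\le1\Big\}.$$

Here $B=\{u:u(o)=0,\ \operatorname{Lip}(u)\le1\}$, and $E_B$ is the Lipschitz-free space over $N$.

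Recall that $N$ is *purely 1-unrectifiable* if it contains no bi-Lipschitz copy of a compact subset of $\mathbb R$ of positive measure. In that case $E_B$ has the 1-Schur property; this follows from [13] and [1], as noted in [8]. Otherwise $E_B$ fails the Schur property [1], so $\sigma(B)=\infty$.

By Theorems 3.1 and 3.2(b), all $K$-admissible problems are solvable if and only if $N$ is purely 1-unrectifiable. For $N=[0,1]$ with the metric $|s-t|^\theta$, they are therefore all solvable for every Hölder exponent $0<\theta<1$, but not for $\theta=1$.

**Example 3.4** Every threshold occurs. For $1\le c<\infty$ let

$$B_c=\operatorname{conv}\Big(c^{-1}Q\cup\Big\{y\in\ell_2:\sum_kk|y_k|\le1\Big\}\Big).$$

Since $c^{-1}Q\subset B_c\subset Q$, Proposition 2.1(c) gives $\sigma(B_c)\le c$. The functionals $y\mapsto ny_n$ have $\|\cdot\|_{B_c}$-norm $1$ and $w_{B_c}=1/c$. Hence $\sigma(B_c)=c$. On $K=B_c\times B_c$, all $\lambda K$-admissible problems are solvable if $\lambda>c$, and some are unsolvable if $1\le\lambda<c$.

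There is also a separable Banach space with the Schur property that has the $c$-Schur property for no finite $c$ [9, Example 1.4]. On its dual ball $K$, Theorem 3.2(b) gives an unsolvable $\lambda K$-elementary problem for every $\lambda\ge1$.

To conclude, under condition (vi) the joint closedness in [11, Theorem 3.3] can be dropped on some infinite-dimensional compact domains. On the domains $K(B,q)$, the Schur constant is the exact threshold for nonempty compact solution sets. For existence alone, we have located the threshold between $(\sigma(B)-1)/2$ and $\sigma(B)$, and shown that it equals $\sigma(B)$ when $B$ is a Cartesian square. We do not know whether this equality holds for every $B$.
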